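\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Sharp total variation bounds]{Sharp bounds for the total variation distance between polynomials in normal random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $g$ be a second degree polynomial in normal random variables whose quadratic part $B$ has rank at least two. For $d\ge2$ we determine, up to absolute factors, the best constant depending on $B$ and $d$ in the bound $\TV(f,g)\le K\|f-g\|_2$ for polynomials $f$ of degree at most $d$. We also show that, for a fixed polynomial $g$ of any degree in finitely many variables, such a bound holds with some constant $K(g,d)$ if and only if $g$ has a bounded density.
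\end{abstract}

\maketitle

\noindent Keywords: Gaussian measure, polynomial, total variation distance, concentration function

\noindent AMS Subject Classification: 60E05, 60E15, 60H07, 28C20

\section{Introduction}

Throughout, $Z=(Z_1,\ldots,Z_n)$ is a vector of independent $\mathcal N(0,1)$ variables and $\gamma$ is its law. We identify a function $f$ on $\R^n$ with the random variable $f(Z)$ and write $\|f\|_2=(\E|f|^2)^{1/2}$. Our subject is the size of
$$
\TV(f,g):=\sup\bigl\{\E[\varphi(f)-\varphi(g)]\colon \varphi\in C_0^\infty(\R),\ |\varphi|\le1\bigr\}
$$
for polynomials $f$ and $g$ that are close in $L^2(\gamma)$.

For polynomials of degree at most $d$, with $g$ non-constant, Davydov and Martynova \cite{DM} stated the bound $\TV(f,g)\le C(d,g)\|f-g\|_2^{1/d}$. Kosov \cite{K21} showed that the constant need only depend on $d$ and the variance of $g$. Related H\"older bounds for Sobolev functions are proved in \cite{NP} and in the recent paper \cite{KZ}. For some $g$ the exponent can be raised to one, that is,
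$$
K_d(g):=\sup\Bigl\{\frac{\TV(g+h,g)}{\|h\|_2}\colon h\ne0\text{ is a polynomial of degree at most }d\Bigr\}
$$
is finite. Zintout \cite{Zin} obtained a linear bound inside the second Wiener chaos for forms of rank at least five. Now let
\begin{equation}\label{g}
g(x)=\langle Bx,x\rangle+\langle b,x\rangle+\beta,\qquad B=B^*.
\end{equation}
The main theorem of Kosov's paper \cite{K22} states that
\begin{equation}\label{kos}
K_d(g)\le \frac{C(d)}{\sqrt{|s_1s_2|}}
\end{equation}
whenever the form $\langle Bx,x\rangle$ is definite on some plane and has eigenvalues $s_1,s_2$ there. The number $C(d)$ is specified only for $d=2$.

We replace \eqref{kos} by an estimate that is sharp in $B$ and $d$ simultaneously. List the eigenvalues of $B$ as $|\lambda_1|\ge|\lambda_2|\ge\ldots$, assume that $\lambda_2\ne0$, and put
$$
\Lambda_k:=\Bigl(\sum_{j\ge k}\lambda_j^2\Bigr)^{1/2},\qquad \tau:=\Lambda_2/\Lambda_3\in(1,\infty].
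$$
For $d\ge2$ let
$$
M_d(B):=\sqrt{\frac{d}{\Lambda_1\Lambda_2}}\cdot
\begin{cases}
\sqrt{\ln(1+\min\{d,\tau\})}, &\lambda_1\lambda_2>0,\\[1mm]
\sqrt{\ln(1+\min\{d,\tau\})}+\ln(1+\tau/d), &\lambda_1\lambda_2<0.
\end{cases}
$$
We prove (see Theorem \ref{T1}) that, with absolute constants $C_1,C_2>0$,
\begin{equation}\label{main}
K_d(g)\le C_1M_d(B)\ \text{ for every }b,\qquad K_d(g)\ge C_2M_d(B)\ \text{ for }b=0.
\end{equation}
For fixed $d$ and $B=I_n$ this gives the order $n^{-1/2}$, where \eqref{kos} gives $1$. For $B={\rm diag}(1,-1,t)$ with small $t>0$ it gives $\ln(1/t)$, where \eqref{kos} gives $t^{-1/2}$. Moreover, \eqref{main} implies \eqref{kos} and shows that the least possible $C(d)$ is of order $\sqrt{d\ln d}$ (see Corollary \ref{C1}).

The quantity $(\Lambda_1\Lambda_2)^{-1/2}$ is familiar from density and Kolmogorov distance bounds for nonnegative quadratic forms \cite{GNSU}, \cite{BNU}. See \cite{CK} for recent bounds on concentration functions of quadratic forms. It was asked in \cite{K22} whether this quantity also controls the total variation distance between norms of normal vectors. The case $d=2$, $B\ge0$ of \eqref{main} shows that it does (see Corollary \ref{C2}).

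Our second result removes the restriction on the degree of $g$. It was observed in \cite{K22} that a linear bound forces $g$ to have a bounded density. We prove the converse. More generally, let
$$
Q_g(\eps):=\sup_tP(t<g\le t+\eps)
$$
be the concentration function. If $g$ is a non-constant polynomial of any degree in $k$ variables, and $h$ is a polynomial of degree at most $d$ in $n\ge k$ variables, then (see Corollary \ref{C3})
\begin{equation}\label{second}
\TV(g+h,g)\le C(g)\,d^{(k+2)/4}\,Q_g(\|h\|_2).
\end{equation}
Since $\TV(g+\eps,g)\ge Q_g(\eps)$, the rate in $\|h\|_2$ is optimal for each individual $g$. In contrast to \eqref{main}, the number $C(g)$ is not explicit.

Both upper bounds start from the integration by parts used in \cite{NP}, \cite{K21} and \cite{K22}. For \eqref{main} we apply it along a vector field adapted to the scale $d^{-1/2}$. Near the center of a definite form, this reduces to the radial argument of \cite{K22}. Near a saddle we use the cancellation in the Hilbert transform. For \eqref{second} we use resolution of singularities, a classical tool for image measures (see, e.g., \cite{GHS}). A related principle, that concentration functions control oscillatory integrals, is established in \cite{BGZZ}.

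\section{Proof of the bound for second degree polynomials}

This section is devoted to the following statement.

\begin{theorem}\label{T1}
There are absolute constants $C_1,C_2>0$ with the following property. Let $d\ge2$ and let $g$ be given by \eqref{g}, where $B$ has rank at least two. Then $K_d(g)\le C_1M_d(B)$. If $b=0$, then also $K_d(g)\ge C_2M_d(B)$.
\end{theorem}

Note that $M_d(B)=\infty$ exactly when $B$ is indefinite of rank two. In this section $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ involve only absolute constants. We allow real $d\ge2$ and set
$$
N=\sqrt d,\qquad r=\sqrt{1-1/d},\qquad a_j=|\lambda_j|.
$$
After a rotation, $g=\sum_j(\lambda_jx_j^2+b_jx_j)+\beta$. If $\tau\ge2$, then $a_2^2=\Lambda_2^2-\Lambda_3^2\ge\frac34\Lambda_2^2$, and so
\begin{equation}\label{gap}
a_1\asymp\Lambda_1,\qquad a_2\asymp\Lambda_2\qquad(\tau\ge2).
\end{equation}

We need some standard facts from Gaussian analysis (see \cite{Bog}). A polynomial $h$ of degree at most $d$ satisfies $\|\nabla h\|_2\le N\|h\|_2$. For a vector field $v$ in the Sobolev class $W^{1,2}(\gamma)$, put $\delta v=\langle x,v\rangle-\operatorname{div}v$. The operator $\delta$ is adjoint to $\nabla$, and $\E(\delta v)^2\le\E|v|^2+\E\|\nabla v\|_{HS}^2$.

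Let $Z'=rZ+N^{-1}\widetilde Z$, where $\widetilde Z$ is an independent copy of $Z$. Let $\widehat F_\alpha$ be the coefficients of $F\in L^2(\gamma)$ in the orthonormal Hermite basis $\{H_\alpha\}$. Define
$$
[F,G]:=\E\bigl[F(Z)\overline{G(Z')}\bigr]=\sum_\alpha r^{|\alpha|}\widehat F_\alpha\overline{\widehat G_\alpha},\qquad [F]:=[F,F]^{1/2}\le\|F\|_2.
$$
This inner product factorizes over disjoint groups of variables. The first formula also makes sense for all nonnegative measurable functions, and is monotone on them.

We begin with three lemmas.

\begin{lemma}\label{L1}
Let $p$ be a scalar or vector polynomial of degree at most $d$ on $\R^n$, and let $F\in L^2(\gamma)$.
\begin{enumerate}
\item[(i)] If $F\ge0$, then $\E[|p|F]\le2\|p\|_2[F]$.
\item[(ii)] $|p(x)|\le2N^{n/2}e^{|x|^2/4}\|p\|_2$.
\item[(iii)] If $n=1$, then $[F]\le N^{1/2}\int|F(x)|e^{-x^2/4}\,dx$.
\item[(iv)] If $n\ge2$, then $|\E F(Z_1/N,Z_2/N,Z_3,\ldots,Z_n)|\le N[F]$.
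\end{enumerate}
\end{lemma}

\begin{proof}
The Ornstein--Uhlenbeck operator $T\colon H_\alpha\mapsto r^{|\alpha|/2}H_\alpha$ is a symmetric Markov operator, and $[F]=\|TF\|_2$. Since $r^{-d}\le2$, we have $p=Tq$ with $\|q\|_2\le2\|p\|_2$. Hence $\E[|p|F]\le\E[F\,T|q|]=\E[|q|\,TF]$, which gives (i).

By Mehler's formula,
$$
\sum_\alpha r^{|\alpha|}H_\alpha(x)^2=N^ne^{r|x|^2/(1+r)}\le N^ne^{|x|^2/2}.
$$
This gives (ii) by the Cauchy--Schwarz inequality and (iii) by Minkowski's inequality. The expectation in (iv) equals $\sum r^{|\alpha|}\widehat F_\alpha H_\alpha(0)$, summed over $\alpha=(\alpha_1,\alpha_2,0,\ldots,0)$. So (iv) follows from the Cauchy--Schwarz inequality and Mehler's formula in $\R^2$.
\end{proof}

\begin{lemma}\label{L2}
Let $J\subset\{1,\ldots,n\}$ and $\sigma:=(\sum_{j\in J}\lambda_j^2)^{1/2}>0$. There is a vector field $w\in W^{1,2}(\gamma)$ on $\R^J$ with the following properties. The function $D:=\langle w,\nabla g\rangle$ is Lipschitz and a.e.\ positive, $|\langle w,\nabla D\rangle|\le2ND$, and the functions
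$$
F_u:=\bigl(1+|w|+N^{-1}|\delta w|\bigr)e^{-uD},\qquad u\ge0,
$$
satisfy
\begin{equation}\label{b1}
[F_u]\lesssim(1+u\sigma)^{-1/2}.
\end{equation}
If $J=\{j\}$, one can take
\begin{equation}\label{w}
w={\rm sgn}(\lambda_j)\max\bigl\{-1,\min\{1,N(x_j-c_j)\}\bigr\},\qquad c_j:=-b_j/(2\lambda_j),
\end{equation}
and then, in addition,
\begin{equation}\label{b2}
[F_u,F_{u'}]\lesssim(1+u'\sigma)^{-1},\qquad u\ge0,\quad 0\le u'\le N/\sigma.
\end{equation}
\end{lemma}

\begin{proof}
Let $J=\{j\}$ and $y=x_j-c_j$. For the field \eqref{w} we have $D=2\sigma\min\{Ny^2,|y|\}$. The bound $|wD'|\le2ND$ is checked separately for $|y|<1/N$ and $|y|>1/N$. Since $|\delta w|\le|x_j|+N$,
$$
F_u\le(3+|x_j|)e^{-uD}\le(3+|x_j|)\bigl(e^{-2u\sigma|y|}+e^{-2u\sigma Ny^2}\bigr).
$$
In particular, $[F_u]\lesssim1$. The first summand on the right has $L^2(\gamma)$-norm $\lesssim(u\sigma)^{-1/2}$. By Lemma \ref{L1}(iii), the second has $[\,\cdot\,]$-norm $\lesssim N^{1/2}(u\sigma N)^{-1/2}$. This proves \eqref{b1}. Conditioning on $Z'$, we also get
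$$
[F_u,F_{u'}]\le\E\bigl[(4+|Z_j|)^2e^{-u'D}\bigr]\lesssim\min\bigl\{1,\ (u'\sigma)^{-1}+(u'\sigma N)^{-1/2}\bigr\},
$$
which gives \eqref{b2}.

Now let $J$ be arbitrary. If $\lambda_j^2\ge\sigma^2/8$ for some $j\in J$, use the field \eqref{w} along that coordinate. Otherwise put $\xi=(\partial_jg)_{j\in J}$. By the formula for Gaussian integrals and Bernoulli's inequality,
$$
\E e^{-t|\xi|^2}\le\prod_{j\in J}(1+8t\lambda_j^2)^{-1/2}\le\prod_{j\in J}(1+t\sigma^2)^{-4\lambda_j^2/\sigma^2}=(1+t\sigma^2)^{-4}.
$$
Thus $\E|\xi|^{-4}=\int_0^\infty t\,\E e^{-t|\xi|^2}dt\le\sigma^{-4}$. Take $w=\sigma\xi/|\xi|^2$, so that $D=\sigma$. The smooth fields $\sigma\xi/(|\xi|^2+\eta)$, $\eta>0$, are bounded by $\sigma/|\xi|$, and their derivatives have Hilbert--Schmidt norm at most $2\sigma^2/|\xi|^2$. Letting $\eta\to0$, we see that $w\in W^{1,2}(\gamma)$ and $\|w\|_2+\|\delta w\|_2\lesssim1$. Hence $[F_u]\lesssim e^{-u\sigma}$.
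\end{proof}

For $0<\ell'<\ell$, let $\mathcal H_{\ell',\ell}\varphi(t)=\int_{\ell'<|u|<\ell}\varphi(t+u)\,u^{-1}du$. These truncated Hilbert transforms are bounded on $L^p(\R)$, $1<p<\infty$, uniformly in $\ell'$ and $\ell$. The Hardy--Littlewood maximal operator is bounded on the same spaces (see \cite[Chapters I and II]{St}).

\begin{lemma}\label{L3}
Let $G$ be a polynomial of degree at most two with variance $\sigma^2>0$. Let $\xi\in L^2(\gamma)$, and let $\varphi$ be continuous with $|\varphi|\le1$. Then
$$
\E\Bigl|\int_G^{G+\xi}\mathcal H_{\ell',\ell}\varphi(t)\,dt\Bigr|\lesssim\bigl(1+\ln(1+\ell/\sigma)\bigr)\|\xi\|_2.
$$
\end{lemma}

\begin{proof}
By an affine change of variable we may assume that $\E G=0$ and $\sigma=1$. It is proved in \cite{K18} that then $P(G\in A)\lesssim|A|^{1/2}$ for every Borel set $A\subset\R$, where $|A|$ is its Lebesgue measure.

The part of the kernel with $|u|>1$ contributes at most $2\ln(1+\ell)\E|\xi|$, so we may assume that $\ell\le1$. Put $\psi=\mathcal H_{\ell',\ell}\varphi$. The values of $\psi$ on an interval $I$ depend only on the values of $\varphi$ within distance one of $I$. Hence $\int_I|\psi|^{10}\lesssim|I|$ when $|I|\ge1$.

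Let $\psi^*(t)$ be the supremum of the averages of $|\psi|$ over closed intervals containing $t$. Intervals of length at least one give averages $O(1)$. The maximal inequality, applied to the shorter ones, yields $\int_{|t|\le R^2}(\psi^*)^{10}\lesssim R^2$ for $R\ge1$. Therefore
$$
P(\psi^*(G)>R)\lesssim P(|G|>R^2)+\bigl|\{|t|\le R^2\colon\psi^*(t)>R\}\bigr|^{1/2}\lesssim R^{-4},
$$
and so $\|\psi^*(G)\|_2\lesssim1$. It remains to use $|\int_G^{G+\xi}\psi|\le|\xi|\psi^*(G)$.
\end{proof}

\medskip\noindent{\bf Proof of the upper bound in Theorem \ref{T1}.}
Let $f=g+h$ with $\deg h\le d$. Let $\varphi\in C_0^\infty(\R)$, $|\varphi|\le1$, and let $\Phi'=\varphi$. We have
\begin{equation}\label{id}
\bigl(\varphi(f)-\varphi(g)\bigr)\nabla g=\nabla\bigl(\Phi(f)-\Phi(g)\bigr)-\varphi(f)\nabla h,\qquad|\Phi(f)-\Phi(g)|\le|h|.
\end{equation}
We shall choose two or three disjoint index sets $J_i$. Let $w_i$, $D_i$, $F^i_u$ be given for them by Lemma \ref{L2}. For $\eta>0$ put
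$$
D=\sum_iD_i,\qquad v=\frac{\sum_iw_i}{\max\{D,\eta\}}\in W^{1,2}(\gamma).
$$
Taking the inner product of \eqref{id} with $v$ and integrating, we get
$$
\E\bigl[(\varphi(f)-\varphi(g))\min\{1,D/\eta\}\bigr]=\E R,\qquad R:=\bigl(\Phi(f)-\Phi(g)\bigr)\delta v-\varphi(f)\langle v,\nabla h\rangle.
$$
Since $D>0$ a.e., it suffices to show that $|\E R|\lesssim M_d(B)\|h\|_2$ for all small $\eta$. We have
$$
\delta v=\frac{\sum_i\delta w_i}{\max\{D,\eta\}}+1_{\{D>\eta\}}\frac{\sum_i\langle w_i,\nabla D_i\rangle}{D^2},
$$
so $|v|+N^{-1}|\delta v|\le2D^{-1}\prod_iF_0^i$. By Lemma \ref{L1}(i), for every Borel set $S$,
\begin{equation}\label{R}
\E[1_S|R|]\lesssim N\|h\|_2\,[1_SW],\qquad W:=D^{-1}\prod_iF_0^i=\int_0^\infty\prod_iF^i_u\,du.
\end{equation}

\smallskip
{\it Case 1: $\tau\le2$.} Take $J_i=\{j\colon j\equiv i\ ({\rm mod}\ 3)\}$, $i=1,2,3$. Then $\sum_{j\in J_i}\lambda_j^2\ge\Lambda_i^2/3$, and $\Lambda_3\ge\Lambda_2/2$. By \eqref{b1},
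$$
[W]\lesssim\int_0^\infty\frac{du}{\sqrt{u\Lambda_1}\,(1+u\Lambda_2)}=\frac{\pi}{\sqrt{\Lambda_1\Lambda_2}},
$$
and \eqref{R} gives the claim.

\smallskip
{\it Case 2: $2<\tau\le N$.} Take $J_1=\{1\}$, $J_2=\{2\}$, $J_3=\{3,\ldots,n\}$. Let $U\le N/a_2$. We expand the square below, using \eqref{b2} for the second factor and \eqref{b1} for the others:
\begin{equation}\label{sq}
\Bigl[\int_0^U\prod_iF^i_u\,du\Bigr]^2\lesssim\int_0^U\!\!\int_0^{u'}\frac{du\,du'}{a_1\sqrt{uu'}\,(1+u'a_2)}=\frac{2\ln(1+Ua_2)}{a_1a_2}.
\end{equation}
Choose $U=\tau/a_2$. Then $U\Lambda_3\ge1$, and
$$
\Bigl[\int_U^\infty\prod_iF^i_u\,du\Bigr]\lesssim\int_U^\infty\frac{du}{u^{3/2}\sqrt{a_1a_2\Lambda_3}}\le\frac2{\sqrt{a_1a_2}}.
$$
The claim follows from \eqref{R} and \eqref{gap}.

\smallskip
{\it Case 3: $\tau>\max\{2,N\}$.} Use only $J_1=\{1\}$ and $J_2=\{2\}$. Changing the signs of $f$ and $g$ if necessary, assume that $\lambda_1>0$, and let $s={\rm sgn}\,\lambda_2$. Write points of $\R^n$ as $(x,y)\in\R^2\times\R^{n-2}$, and put
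$$
c=(c_1,c_2),\qquad z_j=\sqrt{a_j}\,(x_j-c_j),\qquad\ell=a_2/d,\qquad\mathcal E=\{x\colon|z|^2\le\ell\}.
$$
Then $g=z_1^2+sz_2^2+G(y)$, where $G$ has variance at least $2\Lambda_3^2$.

The ellipse $\mathcal E$ lies in the square $\max_j|x_j-c_j|\le1/N$. On this square $D=2N|z|^2$, and off it $D\ge2a_2/N$. So $D\ge2a_2/N$ everywhere outside $\mathcal E$, and there $D^{-1}\le2\int_0^{N/a_2}e^{-uD}du$. Estimate \eqref{sq} holds equally with two factors. Together with \eqref{R}, it gives
$$
\E\bigl[1_{\{x\notin\mathcal E\}}|R|\bigr]\lesssim\Delta\sqrt{\ln(1+N)},\qquad\Delta:=\frac{N\|h\|_2}{\sqrt{a_1a_2}}.
$$
This is of the required size, since $N\le\min\{d,\tau\}$.

It remains to integrate $R$ over $\{x\in\mathcal E\}$. Write $\eta=2N\ell'$ with $\ell'<\ell$. On $\mathcal E$,
$$
v=\frac{(x_1-c_1,\ s(x_2-c_2))}{2\max\{|z|^2,\ell'\}}.
$$
Since $|x-c|\le|z|/\sqrt{a_2}$,
\begin{equation}\label{mass}
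\int_{\mathcal E}|v|\,dx\le\int_{\mathcal E}\frac{|x-c|}{|z|^2}\,dx\le\frac{2\pi}{N\sqrt{a_1a_2}}.
\end{equation}
Let $\varrho$ be the standard normal density on $\R^2$, and let $\bar h(y)=\|h(\cdot,y)\|_{L^2(\varrho\,dx)}$, so that $\E\bar h\le\|h\|_2$. By Lemma \ref{L1}(ii) in $\R^2$,
\begin{equation}\label{pt}
(1+|x|)|h|\varrho\lesssim N\bar h(y),\qquad|\nabla_xh|\varrho\lesssim N^2\bar h(y).
\end{equation}
By \eqref{mass} and \eqref{pt}, the terms of $R$ containing $\langle x,v\rangle$ and $\langle v,\nabla h\rangle$ contribute $O(\Delta)$. We are left with
$$
\mathcal I:=\E_y\int_{\mathcal E}\bigl(\Phi(g+h)-\Phi(g)\bigr)\varrho\,\operatorname{div}v\,dx.
$$

If $s=1$, then $\operatorname{div}v=(\ell')^{-1}1_{\{|z|^2<\ell'\}}$ on $\mathcal E$. Its integral is $\pi/\sqrt{a_1a_2}$, so $|\mathcal I|\lesssim\Delta$ by \eqref{pt}.

Let $s=-1$. We may assume that $\Lambda_3>0$. With $q=z_1^2-z_2^2$ we have $\operatorname{div}v=-q|z|^{-4}1_{\{|z|^2>\ell'\}}$ on $\mathcal E$. By \eqref{pt}, for each fixed $t\in\R$ the function
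$$
x\mapsto\bigl(\Phi(t+h(x,y))-\Phi(t)\bigr)\varrho(x)
$$
has Lipschitz constant $O(N^2\bar h(y))$. By \eqref{mass}, we can therefore replace $h(x,y)$ by $\xi(y):=h(c,y)$, and $\varrho(x)$ by $\varrho(c)$, changing $\mathcal I$ by $O(\Delta)$. Thus
$$
|\mathcal I|\lesssim\Delta+\frac{\varrho(c)}{\sqrt{a_1a_2}}\,\E\Bigl|\int_G^{G+\xi}\Psi(t)\,dt\Bigr|,\qquad\Psi(t):=\int_{\ell'<|z|^2<\ell}\varphi(t+q)\frac{q}{|z|^4}\,dz.
$$
Substitute $z=\sqrt u(\cos\theta,\sin\theta)$ and pair $\theta$ with $\theta+\pi/2$. This gives
$$
\Psi=\frac14\int_0^{2\pi}|\cos2\theta|\ \mathcal H_{\ell'|\cos2\theta|,\,\ell|\cos2\theta|}\varphi\ d\theta.
$$
We have $\varrho(c)\|\xi\|_2\lesssim N\|h\|_2$ by \eqref{pt}, and $\ell/\Lambda_3\le\tau/d$. Lemma \ref{L3} now yields $|\mathcal I|\lesssim\Delta(1+\ln(1+\tau/d))$. In view of \eqref{gap}, the upper bound follows. \qed

\medskip\noindent{\bf Proof of the lower bound in Theorem \ref{T1}.}
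Let $b=0$, and write $K_d=K_d(g)$ and $M_d=M_d(B)$. Let $\mathcal F$ be the set of smooth functions $\varphi\colon\R\to\mathbb C$ with $|\varphi|\le1$ and bounded derivative. Put
$$
L_d:=\sup_{\varphi\in\mathcal F}\,[\varphi'(g)].
$$
Let $\Pi_k$ be the orthogonal projection onto polynomials of degree at most $k$. We differentiate $\E\varphi(g+\eps h)$ at $\eps=0$, separately for the real and imaginary parts, and obtain
\begin{equation}\label{proj}
\|\Pi_k\varphi'(g)\|_2^2\le2K_k^2,\qquad\varphi\in\mathcal F.
\end{equation}
We shall show that $K_2\gtrsim M_2$ and $L_d\gtrsim M_d$, and then pass from $L_d$ to $K_d$.

\smallskip
{\it Step 1: shifts and the saddle term.} For a random variable $\xi$, let $p^*(\xi)=\sup_IP(\xi\in I)/|I|$, taken over bounded intervals. Using increasing $\varphi$, we see that $\sup_{\mathcal F}|\E\varphi'(\xi)|\ge p^*(\xi)$. For $m\ge1$ let $g_m=g(Z_1/\sqrt m,Z_2/\sqrt m,Z_3,\ldots,Z_n)$. By \eqref{proj} and Lemma \ref{L1}(iv),
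\begin{equation}\label{pstar}
K_2\gtrsim p^*(g),\qquad L_d\ge N^{-1}p^*(g_d).
\end{equation}
By Chebyshev's inequality, $\sum_{j\ge k}\lambda_jZ_j^2$ lies within $2\Lambda_k$ of its mean with probability at least $1/2$. Also $P(a_1Z_1^2\le\Lambda_2)\gtrsim\sqrt{\Lambda_2/\Lambda_1}$. Hence $p^*(g)\gtrsim(\Lambda_1\Lambda_2)^{-1/2}$.

Now suppose that $\lambda_1\lambda_2<0$ and $\tau\ge2m$. Put $\mu_j=a_j/m$, so that $\mu_1\ge\mu_2\ge\Lambda_3$. At a point $t\in(0,\mu_2]$, the density of $\mu_1Z_1^2-\mu_2Z_2^2$ equals
$$
\frac1{2\pi\sqrt{\mu_1\mu_2}}\int_0^\infty\frac{e^{-(t+u)/(2\mu_1)-u/(2\mu_2)}}{\sqrt{u(t+u)}}\,du\gtrsim\frac1{\sqrt{\mu_1\mu_2}}\int_0^{\mu_2}\frac{du}{t+u}=\frac{\ln(1+\mu_2/t)}{\sqrt{\mu_1\mu_2}}.
$$
Integrate over $(0,\Lambda_3]$ and use the Chebyshev bound with $k=3$, or let $t\to0$ if $\Lambda_3=0$. We get
$$
p^*(g_m)\gtrsim\frac{m\ln(1+\tau/m)}{\sqrt{\Lambda_1\Lambda_2}}.
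$$
Taking $m=1$, we conclude from \eqref{pstar} that $K_2\gtrsim M_2$ in all cases. This settles the case $M_d=\infty$, which we exclude from now on. Taking $m=d$, we get
\begin{equation}\label{low1}
L_d\gtrsim\frac{N\ln(1+\tau/d)}{\sqrt{\Lambda_1\Lambda_2}}\qquad\text{if }\lambda_1\lambda_2<0,\ \tau\ge2d.
\end{equation}

\smallskip
{\it Step 2: oscillating test functions.} For $t,t'>0$, computing the Gaussian integral gives
\begin{equation}\label{ker}
[e^{it'g},e^{itg}]=e^{i(t'-t)\beta}\prod_j\bigl(1-2i(t'-t)\lambda_j+4tt'\lambda_j^2/d\bigr)^{-1/2},
\end{equation}
with the principal branch of the root. For $t=t'=N/(2\Lambda_2)$, the first factor of the product is $\Lambda_2/\Lambda_1$, and the others have product at least $e^{-1/2}$. Taking $\varphi(x)=e^{itx}$, we obtain
\begin{equation}\label{low2}
L_d^2\gtrsim d/(\Lambda_1\Lambda_2).
\end{equation}

Next let $A$ be a large absolute constant, and suppose that $\min\{d,\tau\}\ge A^4$. We claim that
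\begin{equation}\label{low3}
L_d^2\gtrsim\frac{d\,\ln\min\{d,\tau\}}{\Lambda_1\Lambda_2}.
\end{equation}
Multiplying $g$ by a constant and adding a constant, we may assume that $\lambda_2=1$ and $\beta=-\sum_{j\ge3}\lambda_j$. Then $\Lambda_3\le2/\tau$. Consider a number $\eps$ with
\begin{equation}\label{range}
A/\min\{d,\tau\}\le\eps\le1/A.
\end{equation}
Put $t=\frac12\sqrt{d/\eps}$ and $\theta=(d\eps)^{-1/2}\le A^{-1/2}$. For $|u|\le4$ put $t'=t+u/\eps=t(1+2\theta u)$. By \eqref{ker},
$$
\frac{[e^{it'g},e^{itg}]}{[e^{itg}]^2}=e^{iu\beta/\eps}\prod_j(1+u\zeta_j)^{-1/2},\qquad\zeta_j:=\frac{-2i\lambda_j+2\theta\lambda_j^2}{\eps+\lambda_j^2}.
$$
For $j=1,2$ we have $\zeta_j=-2i/\lambda_j+O(\eps+\theta)$. For $j\ge3$ we have $|\zeta_j|\le4a_j/\eps\le8/A$ and $\zeta_j=-2i\lambda_j/\eps+O(\lambda_j^2/\eps^2)$, whence
$$
e^{-iu\lambda_j/\eps}(1+u\zeta_j)^{-1/2}=\exp\bigl(O(\lambda_j^2/\eps^2)\bigr).
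$$
Since $\Lambda_3/\eps\le2/A$, the ratio above equals $\E e^{iuY}+O(A^{-1/2})$, where $Y=Z_1^2/\lambda_1+Z_2^2$.

The function $\chi(x)=x^{-2}\sin^4x$ has the form $\int_{-4}^4e^{iux}\omega(u)\,du$ with bounded $\omega$. Let $\varphi_\eps(x)=\chi(x/\eps)e^{itx}$. Then $\varphi_\eps'(x)=\int_{-4}^4it'e^{it'x}\omega(u)\,du$, and so
$$
[\varphi_\eps'(g),e^{itg}]=it\,[e^{itg}]^2\bigl(\E\chi(Y)+O(A^{-1/2})\bigr).
$$
The number $\E\chi(Y)$ is a positive continuous function of $1/\lambda_1\in[-1,1]$, so it is bounded below by a positive absolute constant. Fix $A$ so large that the error term is less than half of this constant. By the Cauchy--Schwarz inequality,
$$
[\varphi_\eps'(g)]^2\gtrsim t^2[e^{itg}]^2=\frac d{4\eps}\prod_j(1+\lambda_j^2/\eps)^{-1/2}\gtrsim\frac d{a_1}\ge\frac d{\Lambda_1\Lambda_2}.
$$
Let $\eps$ run over the powers of two in the range \eqref{range}. There are $\gtrsim\ln\min\{d,\tau\}$ of them. As $\chi(x)\le\min\{x^2,x^{-2}\}$, we have $\frac13\sum_\eps\pm\varphi_\eps\in\mathcal F$ for every choice of signs. Averaging over the signs gives $9L_d^2\ge\sum_\eps[\varphi_\eps'(g)]^2$, and \eqref{low3} follows.

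Together, \eqref{low1}, \eqref{low2} and \eqref{low3} show that $L_d\gtrsim M_d$ for every real $d\ge2$.

\smallskip
{\it Step 3: return to polynomials.} By concavity of the logarithm, $M_k\le(k/m)M_m$ for $k\ge m\ge2$. Let $2\le m\le d$ and $\rho=\sqrt{1-1/m}$. For $F\in L^2(\gamma)$, summation by parts gives
$$
\sum_\alpha\rho^{|\alpha|}|\widehat F_\alpha|^2=(1-\rho)\sum_{k\ge0}\rho^k\|\Pi_kF\|_2^2.
$$
Apply this to $F=\varphi'(g)$, and use \eqref{proj} and the upper bound $K_k\lesssim M_k$:
$$
M_m^2\lesssim L_m^2\lesssim K_d^2+\frac{M_m^2}m\sum_{k>d}\Bigl(\frac km\Bigr)^2e^{-k/(2m)}\lesssim K_d^2+M_m^2e^{-d/(4m)}.
$$
Let $A_1$ be a large absolute constant. If $d\ge2A_1$, take $m=d/A_1$. The last term is then absorbed by the left-hand side, and $K_d\gtrsim M_m\ge M_d/A_1$. If $d<2A_1$, then $K_d\ge K_2\gtrsim M_2\ge M_d/A_1$. \qed

\section{Proof of the bound for polynomials of arbitrary degree}

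The perturbation in the next theorem need not be a polynomial. It is measured in the weighted norm that \cite{K22} uses for definite quadratic forms on the plane.

\begin{theorem}\label{T2}
For every non-constant polynomial $g$ on $\R^k$ there is a number $C(g)$ with the following property. If $\eps>0$ and $h\in C^1(\R^k)$ satisfy $|h(x)|+|\nabla h(x)|\le\eps e^{|x|^2/4}$ for all $x$, then
$$
\TV(g+h,g)\le C(g)\,Q_g(\eps).
$$
\end{theorem}

In this section implied constants may depend on $g$ and on the charts chosen below, but not on $h$ or $\eps$. Covering a long interval by short ones gives
\begin{equation}\label{sub}
Q_g(t\eps)\le(1+t)Q_g(\eps),\qquad t\ge0.
\end{equation}
In particular, $Q_g(\eps)\gtrsim\eps$ for $\eps\le1$.

We use Hironaka's theorem \cite{Hir} in the following form (see \cite[Theorem 2.3]{Wat}). Call a nowhere vanishing analytic function a unit. Let $F\not\equiv0$ be a real polynomial on $\R^k$. Every point of $\R^k$ has a neighborhood $U$ with a proper analytic map from a real analytic $k$-manifold $\widetilde U$ to $U$, which is a diffeomorphism over $\{F\ne0\}$. Moreover, every point of $\widetilde U$ is the origin of a chart in which the pullback of $F$ and the Jacobian of the map are monomials times units. By unique factorization of analytic germs, the pullback of each polynomial factor of $F$ has the same form.

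Let $I=(-1,1)^k$ and $I^*=\{u\in I\colon u_1\cdots u_k\ne0\}$. We write $u^\alpha=\prod u_j^{\alpha_j}$ and $u^{\kappa-1}=\prod u_j^{\kappa_j-1}$.

\begin{lemma}\label{L4}
For every $c\in\R$ there is a finite family of injective analytic maps $\pi\colon I^*\to\R^k$, each with a function $\chi_\pi\in C_0^\infty(I)$ and exponents $\alpha,\kappa,\nu\in\mathbb Z^k$, such that:
\begin{enumerate}
\item[(i)] $\nu_j\ge0$ for all $j$, and $\nu_j=0$ implies $\alpha_j\ge0$ and $\kappa_j\ge1$;
\item[(ii)] $1+|\pi|^2\asymp|u^{-\nu}|$, $|\det\pi'|\asymp|u^{\kappa-1}|$, and $\|\pi'\|\lesssim1+|\pi|^2$;
\item[(iii)] if $\alpha=0$, then $|g\circ\pi-c|\asymp1$, and otherwise $g\circ\pi=c+c_\pi u^\alpha$ with a constant $c_\pi\ne0$;
\item[(iv)] $\int_{\R^k}F\,dx=\sum_\pi\int_{I^*}(F\circ\pi)\,\chi_\pi\,|u^{\kappa-1}|\,du$ for all $F\in L^1(\R^k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on the sphere $\R^k\cup\{\infty\}$. At a finite point, apply Hironaka's theorem to $g-c$ and set $\nu=0$.

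At infinity use the inversion $x=y/|y|^2$. Its derivative has norm $|x|^2$, and its Jacobian has modulus $|y|^{-2k}$. We have $g-c=p(y)|y|^{-2\deg g}$ for a nonzero polynomial $p$. Apply the theorem to $|y|^2p(y)$ at $y=0$, and compose the resulting map with the inversion. In each chart $|y|^2$ is a unit times a monomial, and we denote this monomial by $u^\nu$.

In both cases $g\circ\pi-c$ and $\det\pi'$ are units times $u^\alpha$ and $u^{\kappa-1}$. Negative powers come only from $|y|^2$, which gives (i). If some $\alpha_j\ne0$ and $e(u)$ is the unit in $g\circ\pi-c$, replace the coordinate $u_j$ by $u_j|e(u)|^{1/\alpha_j}$. This makes that unit constant and changes no exponent. Shrink and rescale each chart so that it is defined on a neighborhood of the closure of $I$. Then (ii) and (iii) hold.

Finally, take a finite smooth partition of unity on the sphere, subordinate to the neighborhoods $U$. By properness, the preimage of each support is compact, so it is covered by finitely many of the cubes. A second partition of unity and the change of variables formula give (iv), with the modulus of the unit in the Jacobian included in $\chi_\pi$.
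\end{proof}

\medskip\noindent{\bf Proof of Theorem \ref{T2}.}
We may assume that $\eps\le1/4$. Let $\varphi\in C_0^\infty(\R)$, $|\varphi|\le1$, and $\Phi'=\varphi$.

For each $c$ choose $\eta_c>0$ so that $\eta_c\le|g\circ\pi-c|\le1/\eta_c$ for all the maps in Lemma \ref{L4} with $\alpha=0$. Let $O_c=\{t\colon|t-c|<\eta_c\text{ or }|t-c|>1/\eta_c\}$. These open sets cover $\R$ and have compact complements. So the constant $1$ is a finite sum of smooth functions $\theta\colon\R\to[0,1]$, each of which has a bounded derivative and vanishes outside some $O_c$.

Insert $1=\sum\theta(g)$ into $\E[\varphi(g+h)-\varphi(g)]$, and apply (iv) to each term with the corresponding $c$. The maps with $\alpha=0$ contribute nothing. We obtain a fixed finite number of integrals
$$
\mathcal J=\int_{I^*}\bigl(\varphi(\tilde g+\tilde h)-\varphi(\tilde g)\bigr)\chi\,|u^{\kappa-1}|\,du,\qquad\tilde g=c+c_\pi u^\alpha,\quad\alpha\ne0.
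$$
Here $\tilde h=h\circ\pi$ and $\chi=\chi_\pi\cdot(\theta(g)\varrho)\circ\pi$, where $\varrho$ is the standard normal density on $\R^k$. It suffices to show that $|\mathcal J|\lesssim Q_g(\eps)$. By (ii),
\begin{equation}\label{dec}
|\chi|+\eps^{-1}\bigl(|\chi|+|\nabla\chi|\bigr)\bigl(|\tilde h|+|\nabla\tilde h|\bigr)\lesssim e^{-|\pi|^2/8}.
\end{equation}
The right-hand side is bounded by a multiple of any fixed power of $|u^\nu|$. Put $\tilde\kappa_j=\kappa_j$ if $\nu_j=0$, and $\tilde\kappa_j=|\alpha_j|+1$ if $\nu_j>0$. Then $\mu:=|u^{\tilde\kappa-1}|\,du$ is a finite measure on $I^*$, and
$$
e^{-|\pi|^2/8}|u^{\kappa-1}|\lesssim|u^{\tilde\kappa-1}|.
$$

Let $a=\min\{\tilde\kappa_j/\alpha_j\colon\alpha_j>0\}$, with $a=\infty$ if no $\alpha_j$ is positive. If $a\le1$, let $i$ be an index attaining this minimum. If $a>1$, let $i$ be any index with $\alpha_i\ne0$. Fix a smooth $\vartheta\colon\R\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ outside $[-2,2]$, and put
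$$
V=\frac{u_i}{c_\pi\alpha_iu^\alpha}\,\vartheta(u^\alpha/\eps)\,\chi\,|u^{\kappa-1}|.
$$
With $\vartheta$ and $\vartheta'$ evaluated at $u^\alpha/\eps$, we have $V\partial_i\tilde g=\vartheta\chi|u^{\kappa-1}|$ and
$$
\partial_iV=\frac{|u^{\kappa-1}|}{c_\pi\alpha_iu^\alpha}\Bigl((\kappa_i-\alpha_i)\vartheta\chi+u_i\vartheta\,\partial_i\chi+\alpha_i\frac{u^\alpha}\eps\vartheta'\chi\Bigr).
$$
Multiply the $i$th component of \eqref{id}, written for $\tilde g$ and $\tilde h$, by $V$. Integrate by parts in $u_i$ over $(-1,0)$ and $(0,1)$. The boundary terms at $\pm1$ vanish because of $\chi_\pi$. Those at $0$ vanish by \eqref{dec} if $\nu_i>0$, and because of $\vartheta$ if $\nu_i=0$, since then $\alpha_i>0$. Adding the part of $\mathcal J$ with the factor $1-\vartheta$, we obtain
\begin{equation}\label{J}
|\mathcal J|\lesssim\mu(|u^\alpha|\le2\eps)+\eps\int_{|u^\alpha|>\eps}\frac{|\kappa_i-\alpha_i|+|u_i|}{|u^\alpha|}\,d\mu.
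\end{equation}

If $a>1$, then $|u^{-\alpha}|\in L^1(\mu)$, and so $|\mathcal J|\lesssim\eps\lesssim Q_g(\eps)$.

Let $a\le1$, and let $m$ be the number of indices attaining the minimum. All of them have $\nu_j=0$. Under the normalized measure $\mu$, the variables $-\alpha_j\ln|u_j|$ with $\alpha_j>0$ are independent and exponential, with rates $\tilde\kappa_j/\alpha_j$. Their sum is a gamma variable of shape $m$ and rate $a$, plus an independent nonnegative variable with a finite exponential moment of order $a$. Since negative exponents only increase $|u^\alpha|$, it follows that
\begin{equation}\label{tail}
\mu(|u^\alpha|\le t)\lesssim t^a\ln^{m-1}(1/t),\qquad0<t\le1/2.
\end{equation}
We claim that
\begin{equation}\label{J2}
|\mathcal J|\lesssim\eps^a\ln^{m-1}(1/\eps).
\end{equation}
For $a<1$, this follows from \eqref{J} and \eqref{tail} by summing over dyadic ranges of $|u^\alpha|$. For $a=1$ we have $\kappa_i=\alpha_i$, so the integral in \eqref{J} is the integral of $|u^{-\alpha}|$ against the measure $|u_i|\mu$. For this measure the $i$th rate exceeds one. If $m=1$, the integral is therefore bounded. If $m\ge2$, the measure satisfies \eqref{tail} with $m-1$ in place of $m$, and the dyadic sum is $O(\ln^{m-1}(1/\eps))$. This proves \eqref{J2}.

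Finally, consider the part of $I^*$ where $|u_j|\ge1/2$ for all $j$ other than the $m$ minimizing indices. There $\pi$ is bounded, so $(\varrho\circ\pi)|\det\pi'|\asymp|u^{\tilde\kappa-1}|$. Since $\pi$ is injective, the tail of the same gamma distribution gives
$$
P(|g-c|\le\eps)\gtrsim\eps^a\ln^{m-1}(1/\eps).
$$
Together with \eqref{J2} and \eqref{sub}, this yields $|\mathcal J|\lesssim Q_g(\eps)$. \qed

\section{Applications}

We first find the order of the constant in the main theorem of \cite{K22}.

\begin{corollary}\label{C1}
Let $d\ge2$ and let $g$ be given by \eqref{g}. Suppose that $\langle Bx,x\rangle$ is definite on a plane and has eigenvalues $s_1,s_2$ there. Then, for every polynomial $f$ of degree at most $d$,
$$
\TV(f,g)\le C\sqrt{\frac{d\ln d}{|s_1s_2|}}\ \|f-g\|_2,
$$
where $C$ is an absolute constant. For $g=x_1^2+x_2^2$ the order $\sqrt{d\ln d}$ is optimal.
\end{corollary}

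\begin{proof}
By the minimax principle, $B$ has two eigenvalues of the same sign whose product is at least $|s_1s_2|$. Hence $|s_1s_2|\le\Lambda_1\Lambda_2$. If $\lambda_1\lambda_2<0$, we even have $|s_1s_2|\le|\lambda_1\lambda_3|\le\Lambda_1\Lambda_2/\tau$, while $\ln(1+\tau/d)\le\sqrt\tau$. So the bound follows from Theorem \ref{T1}. The same theorem gives optimality, because $M_d(I_2)=2^{-1/4}\sqrt{d\ln(1+d)}$.
\end{proof}

Next we answer the question from \cite{K22} mentioned in the introduction.

\begin{corollary}\label{C2}
Let $X$ and $Y$ be centered normal vectors in $\R^n$ with covariance matrices $\Sigma_X$ and $\Sigma_Y$, where $\Sigma_X$ has rank at least two. Let $\Lambda_1,\Lambda_2$ be computed for $B=\Sigma_X$. Then, for all $a,b\in\R^n$ and with an absolute constant $C$,
\begin{multline*}
\TV(|X-a|,|Y-b|)\le\frac C{\sqrt{\Lambda_1\Lambda_2}}\Bigl(\|\Sigma_X-\Sigma_Y\|_{HS}\\
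+\bigl|{\rm tr}\,\Sigma_X-{\rm tr}\,\Sigma_Y+|a|^2-|b|^2\bigr|+\bigl|\Sigma_X^{1/2}a-\Sigma_Y^{1/2}b\bigr|\Bigr).
\end{multline*}
\end{corollary}

\begin{proof}
As in \cite{K22}, take $g(x)=|\Sigma_X^{1/2}x-a|^2$ and $f(x)=|\Sigma_Y^{1/2}x-b|^2$. The left-hand side equals $\TV(f,g)$. The three terms in the bracket are, up to absolute factors, the norms of the Hermite components of $f-g$ of orders two, zero and one. Apply Theorem \ref{T1} with $d=2$ and $\lambda_1\lambda_2>0$.
\end{proof}

We finish with polynomials $g$ of arbitrary degree.

\begin{corollary}\label{C3}
Let $g$ be a non-constant polynomial in $x_1,\ldots,x_k$. There is a number $C(g)$ such that, for all $n\ge k$, $d\ge2$ and $\eps>0$,
$$
Q_g(\eps)\le\sup_h\TV(g+h,g)\le C(g)\,d^{(k+2)/4}\,Q_g(\eps).
$$
The supremum is over polynomials $h$ on $\R^n$ of degree at most $d$ with $\|h\|_2\le\eps$. In particular, the following conditions are equivalent:
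\begin{enumerate}
\item[(i)] $g$ has a bounded density;
\item[(ii)] $K_d(g)<\infty$ for every $d$;
\item[(iii)] $g$ has a density of bounded variation.
\end{enumerate}
\end{corollary}

\begin{proof}
For the lower bound take $h=\eps$ and compare the distribution functions of $g$ and $g+\eps$.

For the upper bound, fix the variables $y=(x_{k+1},\ldots,x_n)$, and let $\bar h(y)$ be the Gaussian $L^2$-norm of $h(\cdot,y)$. By Lemma \ref{L1}(ii), the function $h(\cdot,y)$ satisfies the assumption of Theorem \ref{T2} with $4d^{(k+2)/4}\bar h(y)$ in place of $\eps$. Hence, by \eqref{sub},
$$
\TV(g+h,g)\le C(g)\,\E\bigl[1+4d^{(k+2)/4}\,\bar h/\eps\bigr]\,Q_g(\eps),
$$
and $\E\bar h\le\eps$.

This shows that (i) implies (ii). Condition (ii), applied to constant $h$, says that shifts of the law of $g$ are Lipschitz in total variation, which is (iii). An integrable function of bounded variation is bounded, so (iii) implies (i).
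\end{proof}

\begin{remark}
The density of $g=x_1^2-x_2^2$ has a logarithmic singularity, so the exact rate in Corollary \ref{C3} is $\eps\ln(1/\eps)$ as $\eps\to0$.

For another example, let $g$ be a positive definite form of degree $m$ in $k$ variables. The volume of $\{g\le t\}$ is proportional to $t^{k/m}$. So the density of $g$ is at most $Ct^{k/m-1}\exp(-ct^{2/m})$, and it is of order $t^{k/m-1}$ near zero. The exact rate is then $\eps^{\min\{1,k/m\}}$, and the linear bound holds precisely when $k\ge m$.
\end{remark}

\end{document}
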